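# Benign Overfitting from Class-Dependent Noise in Two-Layer Neural Networks: The Full Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2025) studied two-layer ReLU networks on feature-noise data whose noise covariance depends on the class. They identified two quantities that govern the test error, a signal-to-noise ratio SNR and a noise correlation ratio $\Gamma$. Their guarantee in terms of $\Gamma$ covers only test points that are already aligned with the trained network, so it leaves open whether memorized noise can make the error of a whole class small. We show that it can. For Gaussian noise, width $m$, and any fixed level of training loss, we prove that the test error of a class is
$$\exp\big(-\Theta(\mathrm{SNR}+\log(1+\min\{\Gamma,m\}))\big)$$
up to constant factors, evaluated at its worst competing class. Features therefore reduce the error exponentially, while memorized noise reduces it polynomially. As the width grows, overfitting is benign if and only if $\mathrm{SNR}+\Gamma\to\infty$, and this criterion extends to sub-Gaussian noise. The main new step is an energy argument showing that the neurons of a class do not collapse to one direction while the data is being fitted.

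## 1 Introduction

Over-parameterized networks often fit the noise in their training data and still predict well. For two-layer convolutional neural networks (CNNs) with isotropic noise, Cao et al. (2022) and Kou et al. (2023a) located the transition between benign and harmful overfitting in terms of feature strength. Memorization is only a cost in those models. In experiments it can also be a benefit (Feldman and Zhang, 2020).

Xu and Chen (2025) addressed this by giving each class its own noise covariance. Their main theorem makes three statements about the test error of class $k$ against the other classes $j$:

- The error is exponentially small in $\mathrm{SNR}_{k,j}$.
- It is exponentially small in $\Gamma_{k,j}$ conditionally on the test point being "long-tailed", an event defined through its correlation with the trained weights.
- It is at least a constant if both ratios are below a certain constant.

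For bounded SNR and large $\Gamma$, these statements do not decide whether the error of the class is small. We answer the resulting question:

> *Can memorized noise alone make overfitting benign for an entire class, and at what rate?*

Our contributions are as follows.

- We prove an upper bound on the unconditional test error that vanishes as $\Gamma$ and the width grow, even when there are no features.
- We prove a lower bound of the same form for all values of the two ratios. At a fixed training loss the two exponents agree up to constants. This gives a necessary and sufficient condition for benign overfitting.
- We allow logarithmic width and an unbounded ratio between intra-class and inter-class noise correlations. Xu and Chen require $m=\Omega(n)$ and bound this ratio by a constant, which also bounds $\Gamma$ for balanced classes. Two of our other hypotheses are not implied by theirs; see Remark 3.5.
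- We show that a constant fraction of a class leaves each of its neurons inactive until the outputs reach constant order. This keeps the neurons apart, which is what allows noise to be classified.

### 1.1 Related Work

**Benign overfitting in feature-noise models.** The closest work is Xu and Chen (2025), to whom the model and both ratios are due. Zhang et al. (2026) extend their analysis to differentially private training, again with a $\Gamma$-dependent guarantee for long-tailed points only. We use the signal-noise decomposition of Cao et al. (2022) and the balancing of loss derivatives developed by Chatterji and Long (2021), Frei et al. (2022) and Kou et al. (2023a). Mei et al. (2018) showed that two-layer networks can separate Gaussians that differ only in covariance. Their setting is online SGD with a sample size at least of the order of the dimension, rather than memorization.

**Geometry of trained neurons.** On nearly orthogonal data, leaky ReLU neurons of one class collapse to a single direction (Frei et al., 2023; Kou et al., 2023b). For ReLU and binary labels, Kou et al. (2023b) proved that activation sets increase, that the loss is $\Theta(1/t)$, and that the stable rank of the weights is bounded above. We need a lower bound on the diversity of the neurons. Our argument adapts the energy function that Hopfield (1982) used for threshold dynamics with symmetric couplings.

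### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. The letters $c,C$ denote positive constants that may change between lines. They depend only on the number of classes and the sub-Gaussian norm of the noise coordinates. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2 Problem Setup

We use the model of Xu and Chen (2025), with a fixed number $K\ge2$ of classes.

**Data distribution.** Fix orthogonal features $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^d$, possibly zero, and matrices $\mathbf A_k\in\mathbb R^{d\times d}$ with $\mathbf A_k^\top\mathbf u_j=\mathbf 0$ for all $j,k$. An input from the class distribution $\mathcal D_k$ has two patches, $\mathbf u_k$ and $\boldsymbol\xi=\mathbf A_k\boldsymbol\zeta$, in random order. The coordinates of $\boldsymbol\zeta$ are i.i.d., symmetric and sub-Gaussian, with variance one.

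We condition on the labels $y_1,\dots,y_n$ of the independent training samples, and set $\mathcal S_k=\{i:y_i=k\}$ and $n_k=|\mathcal S_k|$.

**Learner model.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=0$, the outputs are
$$F_k(\mathbf W,\mathbf x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{k,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{k,r},\mathbf x^{(2)}\rangle)\big].$$

**Training objective.** Let $\mathrm{logit}_k=e^{F_k}/\sum_je^{F_j}$ and $\mathcal L(\mathbf W,\mathbf x,y)=-\log\mathrm{logit}_y(\mathbf W,\mathbf x)$. The objective $\mathcal L_{\mathcal S}$ is the average of this loss over the training set.

**Initialization.** The vectors $\mathbf w^0_{k,r}$ are i.i.d. $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$.

**Training algorithm.** We run gradient descent, $\mathbf W^{t+1}=\mathbf W^t-\eta\nabla\mathcal L_{\mathcal S}(\mathbf W^t)$, and put $\gamma=\eta/(mn)$.

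## 3 Main Results

Define
$$\tau_k=\mathrm{Tr}(\mathbf A_k^\top\mathbf A_k),\quad f_{kj}=\|\mathbf A_k^\top\mathbf A_j\|_F,\quad \nu_{kj}=\sqrt{n_j}\,f_{kj},\quad D_k=\tau_k+n_k\|\mathbf u_k\|^2 .$$
Let $\tau=\min_k\tau_k$, $f=\max_{k,j}f_{kj}$, $\nu=\sqrt n f$ and $D=\max_kD_k$. We assume that every $\nu_{kj}$ is positive, and set
$$\omega=\max_{k,j}\max\Big\{\frac{D_k}{D_j},\frac{\tau_k}{\tau_j},\frac{\nu}{\nu_{kj}}\Big\},\qquad \chi=\max_{k,j}\frac{\sqrt n\,\|\mathbf A_k^\top\mathbf A_j\|_{\rm op}}{f_{kj}} .$$
The parameter $\omega$ measures how different the classes are. It need not be bounded.

**Condition 3.1.** For $\delta\in(0,1)$ and a sufficiently large constant $C_*$:

(a) The noise is high-dimensional: $\tau\ge C_*\omega^2nf$ and $\chi\le1/C_*$.

(b) The width and class sizes are at least logarithmic: $m\ge C_*\log(n/\delta)$ and $\min_kn_k\ge C_*\log(mn/\delta)$.

(c) The initialization and learning rate are small:
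$$\sigma_0\max_k(\sqrt{\tau_k}+\|\mathbf u_k\|)\le\frac{\nu}{C_*\omega D},\qquad 0<\eta\le\frac{m\sigma_0\sqrt\tau}{C_*\omega\nu}.$$

We study the test error of the whole class,
$$\mathcal L^{0-1}_{\mathcal D_k}(\mathbf W)=\mathbb P_{\mathbf x\sim\mathcal D_k}\big[F_k(\mathbf W,\mathbf x)\ne\max_jF_j(\mathbf W,\mathbf x)\big].$$
All bounds also hold if ties count as errors.

**Definition 3.2.** For $t\ge T_0:=2/(\gamma\min_kD_k)$, let $\lambda_k=\log(1+\gamma D_kt)\ge1$ and $\Lambda_k=\lambda_k/D_k$. Set
$$\mathrm{SNR}_{k,j}=\frac{\Lambda_k^2}{\Lambda_j^2}\cdot\frac{n_k^2\|\mathbf u_k\|^4}{n_jf_{kj}^2},\qquad \Gamma_{k,j}=\frac{\Lambda_k^2}{\Lambda_j^2}\cdot\frac{n_kf_{kk}^2}{n_jf_{kj}^2},\qquad M_{k,j}=1+\min\{\Gamma_{k,j},m\}.$$

The ratio $\Lambda_k/\Lambda_j$ lies between $1$ and $D_j/D_k$. It accounts for classes being fitted at different speeds. When the $D_k$ are comparable, SNR and $\Gamma$ are the ratios of Xu and Chen up to constants.

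**Theorem 3.3.** *Under Condition 3.1, with probability at least $1-\delta$, the following hold for all $k\in[K]$ and all $t\ge T_0$.*

1. *Training loss: every $i\in\mathcal S_k$ satisfies $\mathcal L(\mathbf W^t,\mathbf x_i,y_i)\asymp mn/(\eta D_kt)$.*

2. *Upper bound for all data: if $\boldsymbol\zeta$ is Gaussian, then*
$$\mathcal L^{0-1}_{\mathcal D_k}(\mathbf W^t)\le C\sum_{j\ne k}e^{-c\,\mathrm{SNR}_{k,j}}\,M_{k,j}^{-c/\lambda_k^2}.$$

3. *Lower bound: if $\boldsymbol\zeta$ is Gaussian, then*
$$\mathcal L^{0-1}_{\mathcal D_k}(\mathbf W^t)\ge c\max_{j\ne k}e^{-C\,\mathrm{SNR}_{k,j}}\,M_{k,j}^{-C}.$$

By Statement 1, $\lambda_k\asymp\log(2+1/\epsilon)$ when the training loss of class $k$ is $\epsilon$. For each fixed $\epsilon$, the exponents in Statements 2 and 3 therefore match up to constant factors.

**Corollary 3.4 (Phase transition).** *Consider a sequence of problems satisfying Condition 3.1 with $m\to\infty$. Stop at times $t\ge T_0$ at which the training loss of class $k$ is of a fixed, arbitrarily small order $\epsilon>0$. Suppose that the noise is Gaussian, or that it is sub-Gaussian and $\chi\to0$. On the events of Theorem 3.3,*
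$$\mathcal L^{0-1}_{\mathcal D_k}(\mathbf W^t)\to0\quad\Longleftrightarrow\quad\min_{j\ne k}\,(\mathrm{SNR}_{k,j}+\Gamma_{k,j})\to\infty .$$

**Remark 3.5 (Comparison of hypotheses).** When $\omega=O(1)$, our requirements on the trace, width, sample size and learning rate follow, up to constants, from those of Xu and Chen. Two requirements do not.

- We ask that $\mathbf A_k^\top\mathbf A_j$ have stable rank $\Omega(n)$, where they ask for a logarithm. The learned coefficients depend on the training noise, so we need concentration uniformly over coefficient vectors. For isotropic noise this requirement follows from the trace condition.
- Our upper bound on $\sigma_0$ keeps the initial weights negligible on test data. For isotropic noise of variance $\sigma_p^2$ with $D\asymp\tau$, it is the scale $\sigma_0\lesssim\sqrt n/(\sigma_pd)$ of Kou et al. (2023a).

We do not reprove their conditional bound for long-tailed points, and we use none of their lemmas.

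Theorem 3.3 has two consequences for the role of memorization.

**Memorized noise can replace features.** A large $\Gamma$ and a large width make the error small for the whole class, even at $\mathrm{SNR}=0$.

**It does so only at a polynomial rate.** At bounded SNR, no bound exponential in $\Gamma$ or in $m$ holds for the whole class. In fact, a Gaussian test patch activates no neuron of its own class with probability at least $m^{-C}$. An exponentially likely activation statement, such as Lemma 4.4 of Xu and Chen, is therefore unavailable under Condition 3.1.

## 4 Proof Overview

Complete proofs are in Appendices A–D. Put
$$\ell^t_{k,i}=\mathbb I(y_i=k)-\mathrm{logit}_k(\mathbf W^t,\mathbf x_i),\qquad \ell_i^t=\ell^t_{y_i,i},$$
so that $|\ell^t_{k,i}|\le\ell_i^t\le1$. Define
$$h^t_{k,r,i}=\langle\mathbf w^t_{k,r},\boldsymbol\xi_i\rangle,\qquad a^t_{k,r,i}=\mathbb I(h^t_{k,r,i}>0),\qquad \rho^t_{k,r,i}=\gamma\sum_{s<t}\ell^s_{k,i}a^s_{k,r,i}.$$
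Then $\mathbf w^t_{k,r}-\mathbf w^0_{k,r}-\sum_i\rho^t_{k,r,i}\boldsymbol\xi_i$ lies in the span of the features.

Let $\mathbf G$ be the Gram matrix of the $\boldsymbol\xi_i$ with its diagonal set to zero. For any one neuron,
$$h_i^{t+1}-h_i^t=\|\boldsymbol\xi_i\|^2(\rho_i^{t+1}-\rho_i^t)+\big(\mathbf G(\boldsymbol\rho^{t+1}-\boldsymbol\rho^t)\big)_i. \tag{1}$$
We will show that $\|\mathbf G\|_{\rm op}\le C_1\nu$ for a constant $C_1\ge1$. The last term of (1) is then at most $\Delta:=C_1\gamma\sqrt n\,\nu$ in absolute value. The next three lemmas hold on the event constructed in the appendices.

### 4.1 Proof Sketch of Statement 1

The first term of (1) dominates whenever it is nonzero. This yields control at all times.

**Lemma 4.1.** *For all $t\ge0$, $i\in\mathcal S_k$, $j\ne k$ and $r\in[m]$:*

*(i) $\ell_i^t\asymp\mathcal L(\mathbf W^t,\mathbf x_i,y_i)\asymp(1+\gamma D_kt)^{-1}$.*

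*(ii) $a^t_{k,r,i}$ is nondecreasing in $t$.*

*(iii) If $h^t_{j,r,i}>0$, then $h^{t+1}_{j,r,i}\le h^t_{j,r,i}-c\gamma\tau\ell_i^t$. Otherwise $h^{t+1}_{j,r,i}\le\Delta$.*

### 4.2 Proof Sketch of Statements 2 and 3

If all neurons of class $k$ were equal, half of the test noise patches would activate none of them, however large $\Gamma$ is. Such a collapse is a real possibility. The cross terms in (1) soon exceed the initialization and activate further samples, which in turn activate others.

We show that this cascade stays incomplete. It suffices to treat the case
$$n_k\|\mathbf u_k\|^2\le\nu_{kk}, \tag{2}$$
since otherwise $\mathrm{SNR}_{k,j}\ge\Gamma_{k,j}$.

**Lemma 4.2.** *There are constants $\alpha,\beta>0$ such that, under (2), each neuron of class $k$ is inactive on at least $\alpha n_k$ noise patches of $\mathcal S_k$ at time $T_2=\lfloor\beta/(\gamma\tau_k)\rfloor$.*

The proof tracks the energy $\mathbf a^\top\mathbf G\mathbf a$, where $\mathbf a$ indicates the active samples of $\mathcal S_k$. A sample becomes active by crossing zero upwards, with velocity roughly proportional to $(\mathbf G\mathbf a)_i$. Since $\mathbf G$ is symmetric, the crossing increases the energy. The early crossings raise the energy to order $n_k\nu_{kk}$. The all-active state has much smaller energy, so it cannot be approached.

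**Lemma 4.3.** *Under (2), there is a set $\mathcal R\subseteq[m]$ with $|\mathcal R|\ge cm$ such that, for all $t\ge T_0$ and distinct $r,r'\in\mathcal R$,*
$$\|\mathbf A_k^\top(\mathbf w^t_{k,r}-\mathbf w^t_{k,r'})\|\ge c\,\Lambda_k\nu_{kk}/\lambda_k .$$

Sudakov's inequality turns this separation into a polynomial bound on the probability that the correct output is small, which gives Statement 2. For Statement 3, we shift the test noise in a direction that lowers all class-$k$ neurons and raises all class-$j$ neurons. A Gaussian shift also appears in the harmful overfitting proof of Kou et al. (2023a).

## 5 An Explicit Example

Take balanced classes, unit-norm features and Gaussian noise. Let $\mathbf P_1,\dots,\mathbf P_K$ be projections of rank $d_0$ whose ranges are orthogonal to each other and to the features. For $b\in(0,1]$, set
$$\mathbf A_k=\mathbf P_k+\sqrt b\sum_{j\ne k}\mathbf P_j .$$
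Then $\tau_k\asymp f_{kk}^2\asymp d_0$, and $f_{kj}^2\asymp bd_0$ for $j\ne k$. Also $\omega\asymp b^{-1/2}$ and $\chi\le\sqrt{n/d_0}$. Condition 3.1(a) therefore holds when $d_0\ge Cn^2/b^2$.

Here $\Gamma\asymp1/b$ and $\mathrm{SNR}\asymp n/(bd_0)\to0$, so bounds based on SNR alone are vacuous. Take $b=1/n$ and $m=n$, and choose $\sigma_0,\eta$ as in Condition 3.1(c). At any fixed small training loss, the test error is $n^{-\Theta(1)}$. At training loss $1/\log n$, it is at most $C\exp(-c\log n/(\log\log n)^2)$, so the training loss and test error vanish together.

## 6 Conclusions

At a fixed training loss, we determined the test error exponent under class-dependent noise up to constant factors, and with it the region of benign overfitting. The constants in the exponent remain open. We also do not know whether the factor $\lambda_k^{-2}$ in Statement 2 can be removed as $t\to\infty$. The SNR term and the lower bound are already uniform in time.

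## A Key Lemmas

We use the following standard facts (Vershynin, 2018).

- **Hanson–Wright.** Let $\mathbf z$ have independent centered unit-variance coordinates with bounded sub-Gaussian norms. With probability at least $1-2e^{-y}$,
$$|\mathbf z^\top\mathbf M\mathbf z-\mathrm{Tr}\,\mathbf M|\le C(\|\mathbf M\|_F\sqrt y+\|\mathbf M\|_{\rm op}y).$$
- **Nets.** The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. An operator norm is at most twice the largest absolute value of the bilinear form on such nets. For symmetric matrices the quadratic form suffices.
- **Gaussian maxima.** Let $\mathbf b_1,\dots,\mathbf b_q$ have norms at most $B$ and pairwise distances at least $s$, and let $\boldsymbol\zeta$ be standard Gaussian. Then $Z=\max_r\langle\mathbf b_r,\boldsymbol\zeta\rangle$ satisfies $\mathbb EZ\ge cs\sqrt{\log q}$ (Sudakov) and $\mathbb P[Z\le\mathbb EZ-y]\le e^{-cy^2/B^2}$.

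We fix constants in this order: a small $\theta$, then $\beta\le\theta^2$ small in terms of $\theta$, and finally $C_*$. Generic constants in deterministic estimates do not depend on $\theta,\beta$ until Section C.4.

"With high probability" means with failure probability at most $(mn)^{C'}e^{-c'\min_kn_k}+C'ne^{-c'm}$, where $c',C'$ may depend on $\theta,\beta$ but not on $C_*$. By Condition 3.1(b), all such events below hold together with probability at least $1-\delta$. This is the event of Theorem 3.3.

Condition 3.1 implies
$$\frac{\omega^2\sqrt n\,\nu}{\tau},\quad\frac{\gamma\omega n\nu}{\sigma_0\sqrt\tau},\quad\gamma\omega^2nD,\quad\frac{\sigma_0D\max_k(\sqrt{\tau_k}+\|\mathbf u_k\|)}{\min_{k,j}\nu_{kj}}\ \le\ \frac1{C_*}. \tag{3}$$

Let $\mathbf X_k\in\mathbb R^{d\times n}$ have columns $\mathbf A_k^\top\boldsymbol\xi_i/f_{k y_i}$. Put $\mathbf H^k=\mathbf G_{\mathcal S_k,\mathcal S_k}/\nu_{kk}$ and $\psi(x)=\sqrt{x\log(e/x)}$.

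**Lemma A.1.** *With high probability, for all $k$ and $i$:*

*(i) Every principal submatrix of $\mathbf H^k$ of size at most $xn_k$, with $x\in[\beta,1]$, has operator norm at most $C\psi(x)$. Also $|\mathbf 1^\top\mathbf H^k\mathbf 1|\le\beta n_k$.*

*(ii) $\|\mathbf G\|_{\rm op}\le C_1\nu$ and $|\|\boldsymbol\xi_i\|^2-\tau_{y_i}|\le C_1\nu\le\tau/10$.*

*(iii) $\frac12\mathbf I\preceq\mathbf X_k^\top\mathbf X_k\preceq\frac32\mathbf I$.*

*(iv) Every row of $\mathbf X_k$ has norm at most $C\chi^{1/4}$.*

*Proof.* For a unit vector $\mathbf v$, the vector $\sum_iv_i\boldsymbol\zeta_i$ satisfies the hypotheses of Hanson–Wright.

(i) Take $B\subseteq\mathcal S_k$ of size $p\ge\beta n_k$. Apply Hanson–Wright with $\mathbf M=\mathbf A_k^\top\mathbf A_k$ and $y=Cp\log(en_k/p)\le Cn$. The Frobenius term dominates up to a constant because $\chi\le1$. A union bound over $p$, $B$ and a net shows that the Gram matrix of $(\boldsymbol\xi_i)_{i\in B}$ is within $C\nu_{kk}\psi(p/n_k)$ of $\tau_k\mathbf I$. Deleting the diagonal of the difference at most doubles its norm. Taking $p=\lceil xn_k\rceil$ gives the first claim.

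For a fixed $\mathbf a\in\{0,1\}^{\mathcal S_k}$, the quantity $\nu_{kk}\mathbf a^\top\mathbf H^k\mathbf a$ is a quadratic form in the coordinates of the $\boldsymbol\zeta_i$. Its matrix has trace zero, Frobenius norm at most $n_kf_{kk}$, and operator norm at most $\sqrt{n_k}f_{kk}$. Hence
$$\mathbb P[|\mathbf a^\top\mathbf H^k\mathbf a|>\beta n_k]\le2e^{-c\beta^2n_k}. \tag{4}$$

(ii) The case $B=\mathcal S_k$ handles the norms $\|\boldsymbol\xi_i\|$ and the diagonal blocks of $\mathbf G$. The bilinear form of an off-diagonal block is $\mathbf z^\top\mathbf A_k^\top\mathbf A_j\mathbf z'$ with $\mathbf z,\mathbf z'$ independent. Apply Hanson–Wright to $(\mathbf z,\mathbf z')$ with $y=Cn$, and use nets.

(iii) Split a unit vector $\mathbf v$ into class blocks $\mathbf v_j$. Then $\mathbf X_k\mathbf v=\mathbf B\mathbf z$, where $\mathbf z$ is as in Hanson–Wright and $\mathbf B$ is the row of blocks $\|\mathbf v_j\|\mathbf A_k^\top\mathbf A_j/f_{kj}$. We have $\|\mathbf B\|_F=1$ and $\|\mathbf B\|_{\rm op}\le\chi/\sqrt n$. Taking $y=4n$ gives $|\|\mathbf X_k\mathbf v\|^2-1|\le C\chi\le1/4$ on a net.

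(iv) Let $p_l$ be the sum over $j$ of the squared norm of row $l$ of $\mathbf A_k^\top\mathbf A_j/f_{kj}$. Then $\sum_lp_l=K$ and $p_l\le K\chi^2/n\le\chi/n$. Row $l$ of $\mathbf X_k$ has independent entries with sub-Gaussian norms at most $C\sqrt{p_l}$. By Bernstein's inequality, its squared norm exceeds $C\sqrt\chi$ with probability at most $2e^{-2\sqrt\chi/p_l}$. Since $\sqrt\chi/p_l\ge\max\{n,p_l^{-1/2}\}$, this is at most $4p_le^{-n}$. Sum over $l$. ∎

**Lemma A.2.** *With high probability, the following hold at initialization for all indices.*

*(i) Each $\boldsymbol\xi_i$ with $i\in\mathcal S_k$ activates at least $0.4m$ neurons of class $k$, and so does $\mathbf u_k$ if it is nonzero. Each such neuron is activated by at least $0.4n_k$ of these $\boldsymbol\xi_i$.*

*(ii) $m^{-1}\sum_r\sigma(\langle\mathbf w^0_{j,r},\mathbf v\rangle)\le\sigma_0\|\mathbf v\|$ for $\mathbf v\in\{\mathbf u_k,\boldsymbol\xi_i\}$.*

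*(iii) $\|(h^0_{j,r,i})_{i\le n}\|\le C\sigma_0\sqrt{n\max_k\tau_k}$.*

*(iv) $\|\mathbf A_k^\top\mathbf w^0_{j,r}\|\le2\sigma_0\sqrt{\tau_k}$ and $\|\mathbf A_k^\top\mathbf w^0_{j,r}\|_\infty\le C\chi^{1/4}\sigma_0\sqrt{\tau_k}$.*

*Proof.* Given the data, the neurons are independent. This gives the first part of (i) by Hoeffding's inequality, and (ii) and (iii) by Gaussian concentration and Lemma A.1(ii). The last part of (i) follows from Hoeffding's inequality and Lemma A.3 below.

The first bound in (iv) is Hanson–Wright with $y=n$. For the second, repeat the proof of Lemma A.1(iv) with $p_l=(\mathbf A_k^\top\mathbf A_k)_{ll}/\tau_k\le\chi/n$. ∎

**Lemma A.3.** *Fix $q$ neurons of class $k$. Let $\mathbb Q$ be the law under which the data is unchanged, while the initial preactivations of these neurons on $\mathcal S_k$ are i.i.d. $\mathcal N(0,\sigma_0^2\tau_k)$ and independent of the data. If an event $\mathcal A$ depends only on the data and these preactivations, then*
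$$\mathbb P[\mathcal A\text{ and the conclusions of Lemma A.1}]\le\sqrt{2^q\,\mathbb Q[\mathcal A]}.$$

*Proof.* Given data satisfying Lemma A.1, the true covariance for each neuron is $\sigma_0^2\tau_k(\mathbf I+\mathbf E)$, with $\|\mathbf E\|_F\le C\sqrt n\,\nu/\tau\le1/2$. The likelihood ratio for one neuron has second moment $\det(\mathbf I-\mathbf E^2)^{-1/2}\le2$ under $\mathbb Q$. Apply Cauchy–Schwarz. ∎

## B Training Loss Analysis

**Proof of Lemma 4.1 and Statement 1.** We prove the lemma by induction, together with
$$\sum_{i'}|G_{ii'}|\,\ell^s_{i'}\le\frac{\tau\ell_i^s}{10eK}\quad\text{for all }i. \tag{5}$$
Assume (5) for all $s<t$, and let $i\in\mathcal S_k$. By Lemma A.2(ii) and (3), all initial outputs are at most $1/2$, and $\Delta\le\gamma\tau\le1/2$.

*Competing outputs.* For $j\ne k$, the inner product $\langle\mathbf w_{j,r},\mathbf u_k\rangle$ never increases. While all competing outputs on $\mathbf x_i$ are at most $1$, we have $\mathrm{logit}_j\ge\ell_i/(eK)$. Then (1) and (5) give (iii).

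In turn, (iii) gives $\sigma(h^s_{j,r,i})\le\max\{\sigma(h^0_{j,r,i}),\Delta\}$. The competing outputs therefore stay in $[0,1]$ through time $t$. Writing $\Phi_i^s=F_k(\mathbf W^s,\mathbf x_i)\ge0$, we obtain
$$\tfrac12e^{-\Phi_i^s}\le\ell_i^s\le eKe^{-\Phi_i^s},\qquad \mathcal L(\mathbf W^s,\mathbf x_i,y_i)\asymp e^{-\Phi_i^s}\qquad(s\le t). \tag{6}$$

*The correct output.* By (1) and (5), an active $h_{k,r,i}$ increases by between $0.8\gamma\tau_k\ell_i^s$ and $1.2\gamma\tau_k\ell_i^s$. This proves (ii). An inactive one changes by at most $0.1\gamma\tau_k\ell_i^s$.

The fraction $q_k$ of class-$k$ neurons active on $\mathbf u_k$ is constant in time. It lies in $[0.4,1]$, where we set $q_k=1$ if $\mathbf u_k=\mathbf 0$. Thus
$$\Phi_i^{s+1}-\Phi_i^s=\gamma q_k\|\mathbf u_k\|^2\sum_{i'\in\mathcal S_k}\ell^s_{i'}+\gamma p_i^s\tau_k\ell_i^s,\qquad p_i^s\in[0.3,1.2]. \tag{7}$$
This increment lies in $[0,1]$.

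Let $i,i'\in\mathcal S_k$. If $\Phi_i^s-\Phi_{i'}^s\ge\log(8eK)$, then $\ell_i^s\le\ell_{i'}^s/4$ by (6), and (7) shows that the difference does not increase. The difference is therefore always at most $1+\log(8eK)$, so $\ell_i^s\asymp\ell_{i'}^s$.

Now (6) and (7) give $e^{\Phi_i^{s+1}}-e^{\Phi_i^s}\asymp\gamma D_k$. Summing proves (i) at time $t$, with constants depending only on $K$.

Finally, (i) gives $\ell^t_{i'}\le C\omega\ell_i^t$ for all $i,i'\in[n]$. Since $\sum_{i'}|G_{ii'}|\le C_1\sqrt n\,\nu$, inequality (3) gives (5) at time $t$. ∎

For a neuron of class $k$, the subscript "out" denotes restriction to the indices outside $\mathcal S_k$.

**Lemma B.1.** *For every neuron and all $s<s'$,*
$$\|(\boldsymbol\rho^{s'}-\boldsymbol\rho^s)_{\rm out}\|\le C\Big(\frac{\|\sigma(\mathbf h^s_{\rm out})\|}{\tau}+\gamma\sqrt n+\frac{\gamma\sqrt n\,\nu}{\tau}\sum_{t=s}^{s'-1}\max_i\ell_i^t\Big).$$

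*Proof.* For $i\notin\mathcal S_k$, the coefficient $\rho_i$ is nonincreasing and changes only at active times. If there is an active time in $[s,s')$, let $t_*$ be the last one. Since $h_i^{t_*}>0$, summing (1) gives
$$\|\boldsymbol\xi_i\|^2|\rho_i^{t_*}-\rho_i^s|\le\sigma(h_i^s)+\sum_{t=s}^{s'-1}\big|\big(\mathbf G(\boldsymbol\rho^{t+1}-\boldsymbol\rho^t)\big)_i\big|.$$
Also $|\rho_i^{s'}-\rho_i^{t_*}|\le\gamma$. Take Euclidean norms over $i$, and use the triangle inequality and Lemma A.1(ii). ∎

## C Two-Stage Activation Analysis

Assume (2). Fix a neuron $(k,r)$ and drop these indices. In this appendix $\mathbf a^t$ and $\boldsymbol\ell^t$ are restricted to $\mathcal S_k$, and $\mathbf H=\mathbf H^k$, so that $\|\mathbf H\|_{\rm op}\le C$.

For $i\in\mathcal S_k$, let $t_i\in\{0,1,\dots,\infty\}$ be the first time at which $h_i^t>0$. Put
$$I_t=\{i:t_i>t\},\qquad\mathbf z^t=\boldsymbol\ell^t\odot\mathbf a^t,\qquad E_t=\langle\mathbf z^t,\mathbf H\mathbf z^t\rangle/n_k .$$
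For $t<t_i$, equation (1) reads
$$h_i^{t+1}-h_i^t=\gamma\nu_{kk}(\mathbf H\mathbf z^t)_i+o_i^t,\qquad\mathbf o^t=\mathbf G_{\mathcal S_k,\rm out}(\boldsymbol\rho^{t+1}-\boldsymbol\rho^t)_{\rm out}. \tag{8}$$
Define
$$s_0=\sigma_0\sqrt{\tau_k},\quad\bar\ell=1-\frac1K,\quad\theta_t=\frac{\bar\ell\gamma\nu_{kk}t}{s_0},\quad T_1=\min\{t:\theta_t\ge\theta\},\quad L=\Big\lceil\frac{\omega\sqrt n}{\beta}\Big\rceil .$$
For large $C_*$, (3) shows that all initial outputs are at most $\beta^2$, and that
$$\frac{\omega\sqrt n\,\nu}{\tau},\quad\frac{L\Delta}{\sigma_0\sqrt\tau},\quad L\gamma D\sqrt n,\quad\frac{s_0D}{\nu_{kk}}\ \le\ \beta^2. \tag{9}$$
Consequently $\theta_{T_1+L}\le2\theta$ and $\gamma(T_1+L)\le4\theta s_0/\nu_{kk}\le\beta^2/D$. In particular $T_1+L\le T_2$.

By (1) and (2), every output on a sample of $\mathcal S_k$ changes by at most $2\gamma\tau_k$ per step. Hence
$$\|\boldsymbol\ell^t-\boldsymbol\ell^s\|_\infty\le C\gamma\tau_k|t-s|,\qquad\|\boldsymbol\ell^t-\bar\ell\mathbf 1\|_\infty\le C\beta\quad(t\le T_2+L). \tag{10}$$

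Before $T_1$, a positive $h_i$ with $i\notin\mathcal S_k$ falls by at least $c\gamma\tau$ per step, by Lemma 4.1. By (9),
$$\gamma\tau T_1\ge\theta\beta^{-2}\omega\sqrt n\,\sigma_0\sqrt\tau .$$
So $c\gamma\tau T_1$ exceeds the bound of Lemma A.2(iii), and each such $h_i$ is nonpositive at some time up to $T_1$. Lemma 4.1(iii) then gives
$$\sigma(h_i^t)\le\Delta\le\gamma\tau\qquad(i\notin\mathcal S_k,\ t\ge T_1). \tag{11}$$

### C.1 Activation Times Are Spread Out

**Lemma C.1.** *With high probability, for every $s\ge0$, at most $\beta n_k$ indices satisfy $s<t_i\le s+L$.*

*Proof.* Condition on data satisfying Lemma A.1, and put $q=\lfloor\beta n_k\rfloor$. If the claim fails, there are $i_0\in\mathcal S_k$ and a set $J\subseteq\mathcal S_k\setminus\{i_0\}$ of size $q$ such that
$$1\le t_{i_0}\le t_i<t_{i_0}+L<\infty\qquad\text{for all }i\in J.$$
Fix $i_0$ and $J$. An inactive preactivation moves by at most $\Delta$ per step, so this event implies $|h_i^{t_{i_0}}|\le L\Delta$ for all $i\in J$.

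The preactivations of all neurons on all training patches evolve as a closed system. Modify this system by replacing $\sigma(h_i)$ and $\sigma'(h_i)$ with zero, for our neuron and $i\in J$ only. The increments of the modified system do not depend on $\mathbf h_J^0$.

On the event above, the two systems agree through time $t_{i_0}$. So $t_{i_0}$ and $\mathbf h_J^{t_{i_0}}-\mathbf h_J^0$ coincide with functions of the other initial preactivations. Given those, the event confines $\mathbf h_J^0$ to a fixed cube of side $2L\Delta$.

The Gram matrix of the noise patches is at least $(\tau/2)\mathbf I$, and these patches are orthogonal to the features. The conditional covariance of $\mathbf h_J^0$ is a Schur complement, so it is at least $(\sigma_0^2\tau/2)\mathbf I$. The cube therefore has probability at most $(2L\Delta/(\sigma_0\sqrt\tau))^q\le(2\beta^2)^q$.

A union bound over $i_0$ and $J$ gives $n_k(en_k/q)^q(2\beta^2)^q\le n_ke^{-q}$. ∎

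### C.2 Stage 1: The Energy Becomes Positive

**Lemma C.2.** *With high probability, $E_t\ge c_2\theta$ for all $t\in[T_1,T_1+L]$, where $c_2>0$ does not depend on $\theta$ or $\beta$.*

*Proof.* For $i\in I_0$, put $Y_i=-h_i^0/s_0$ and $g_i=(\mathbf H\mathbf a^0)_i$. Let $\kappa=\theta^{5/4}$. We first show that, with high probability and for a constant $c_1>0$:

- (P1) At most $C\theta n_k$ indices have $Y_i\le2\theta|g_i|+\kappa$, and at most $2\kappa n_k$ have $Y_i\le\kappa$.
- (P2) At least $c\theta n_k$ indices have $g_i\ge c_1$ and $Y_i\le c_1\theta/2$.
- (P3) $\sum_{i\in J}|g_i|\le C\kappa\sqrt{\log(1/\kappa)}\,n_k$ for every $J\subseteq I_0$ with $|J|\le3\kappa n_k$.
- (P4) $|\langle\mathbf a^0,\mathbf H\mathbf a^0\rangle|\le\beta n_k$.

By Lemma A.3 it suffices to work under $\mathbb Q$. There $\mathbf a^0$ is uniform and independent of the data. So (P4) follows from (4), and $|I_0|/n_k\in[0.4,0.6]$ with high probability.

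We have $g_i=\langle\boldsymbol\zeta_i,\mathbf v\rangle$, where
$$\mathbf v=\nu_{kk}^{-1}\mathbf A_k^\top\sum_{i'\in\mathcal S_k\setminus I_0}\boldsymbol\xi_{i'} .$$
Hanson–Wright gives $\|\mathbf v\|\asymp1$ with high probability. Given $\mathbf a^0$ and $\mathbf v$, the $g_i$ are i.i.d., symmetric and sub-Gaussian, with variance of order one. The $Y_i$ are i.i.d. $|\mathcal N(0,1)|$ and independent of them.

The Paley–Zygmund inequality gives $\mathbb Q[g_i\ge c_1]\ge c$. Hoeffding's inequality now gives (P1) and (P2). For (P3), take a union bound over the at most $\exp(C\kappa n_k\log(1/\kappa))$ signed subsets. Each signed sum is sub-Gaussian with variance proxy $C\kappa n_k$.

*Most trajectories are nearly linear.* Let $t\le T_1+L$ and $B_t=I_0\setminus I_t$. For $i\in I_0$ and $t\le t_i$, equation (8) gives
$$\Big|\frac{h_i^t}{s_0}+Y_i-\theta_tg_i\Big|\le R_i^t:=\frac1{s_0}\sum_{s<t}\Big(\gamma\nu_{kk}\big|\big(\mathbf H(\mathbf z^s-\bar\ell\mathbf a^0)\big)_i\big|+|o_i^s|\Big). \tag{12}$$
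We use this definition of $R_i^t$ also for $t>t_i$. The outside coefficients are monotone in time, so Lemma B.1, Lemma A.2(iii) and (9) give
$$\sum_{s<t}|o_i^s|\le C\nu\|\boldsymbol\rho^t_{\rm out}\|\le C\sqrt n\,\nu\Big(\frac{\sigma_0\sqrt{\omega\tau}}{\tau}+\gamma+\frac{\gamma t\nu}{\tau}\Big)\le C\beta^2s_0 .$$

Let $O_t=\{i\in I_0:R_i^t>\kappa\}$. We show by induction that $|O_t|\le\kappa n_k$. Suppose this holds for all $s<t$. By (12) at time $t_i$, each $i\in B_s\setminus O_s$ has $Y_i\le2\theta|g_i|+\kappa$. Hence $|B_s|\le C\theta n_k$ by (P1).

By (10), $\mathbf z^s-\bar\ell\mathbf a^0$ is within $C\beta$ of $\bar\ell\mathbf 1_{B_s}$ in each coordinate. Let $J\subseteq I_0$ have size at most $\theta n_k$. Applying Lemma A.1(i) to $J\cup B_s$ gives
$$\|\mathbf R_J^t\|\le C\theta\big(\psi(C\theta)\sqrt\theta+\beta\big)\sqrt{n_k}+C\beta^2\sqrt{n_k}\le C\theta^2\sqrt{n_k\log(1/\theta)} .$$
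If $|O_t|>\kappa n_k$, we can choose such a $J\subseteq O_t$ with $|J|>\kappa n_k$. Then $\|\mathbf R_J^t\|>\theta^{15/8}\sqrt{n_k}$, which is impossible for small $\theta$. This closes the induction, and it also gives $|B_t|\le C\theta n_k$.

*The gain in energy.* Let $t\in[T_1,T_1+L]$. By (12), each index in (P2) lies in $B_t\cup O_t$, since $c_1\theta/2>\kappa$. If $i\in B_t$ and $g_i<0$, then (12) forces $Y_i\le\kappa$ or $i\in O_t$. There are at most $3\kappa n_k$ such indices. For small $\theta$, (P2) and (P3) therefore give
$$\sum_{i\in B_t}g_i\ge c_1(c\theta-\kappa)n_k-C\kappa\sqrt{\log(1/\kappa)}\,n_k\ge c\theta n_k .$$
Expanding $\mathbf a^t=\mathbf a^0+\mathbf 1_{B_t}$, we get
$$\langle\mathbf a^t,\mathbf H\mathbf a^t\rangle/n_k\ge-\beta+2c\theta-C\theta\psi(C\theta)\ge c\theta .$$
By (10), $E_t\ge\bar\ell^2c\theta-C\beta\ge c_2\theta$. ∎

### C.3 Stage 2: The Energy Is Almost Monotone

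**Proof of Lemma 4.2.** For $s\in[T_1,T_2)$, set $\mathbf v^s=\boldsymbol\ell^s\odot(\mathbf a^{s+L}-\mathbf a^s)$. Its support has size at most $\beta n_k$ by Lemma C.1. Each index lies in at most $L$ of these supports. We claim that
$$\sum_{s=T_1}^{T_2-1}\langle\mathbf v^s,\mathbf H\mathbf z^s\rangle\ge-C\sqrt\beta\,Ln_k. \tag{13}$$

An index with $T_1<t_i\le T_2$ contributes $\sum_{s\in W_i}\ell_i^s(\mathbf H\mathbf z^s)_i$, where $W_i=[\max\{T_1,t_i-L\},t_i)$. Over this window $h_i$ passes from a nonpositive value to a positive one. So (8), Lemma B.1, (11) and (9) give
$$\sum_{s\in W_i}(\mathbf H\mathbf z^s)_i\ge-\frac{|\sum_{s\in W_i}o_i^s|}{\gamma\nu_{kk}}\ge-C\omega\sqrt n\Big(1+\frac{L\nu}{\tau}\Big)\ge-C\beta L .$$
We have $|(\mathbf H\mathbf z^s)_i|\le C\sqrt n$, and $\ell_i^s\in[0,1]$ varies by at most $C\gamma\tau_kL$ on $W_i$. The contribution of $i$ is therefore at least $-C\beta L-C\gamma\tau_kL^2\sqrt n\ge-C\beta L$.

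The remaining indices have $T_2<t_i<T_2+L$. There are at most $\beta n_k$ of them, and they appear for at most $L$ values of $s$ in total. By Cauchy–Schwarz they contribute at least $-C\sqrt\beta\,Ln_k$. This proves (13).

By (10), $\|\mathbf z^{s+L}-\mathbf z^s-\mathbf v^s\|_\infty\le C\gamma\tau_kL$. The symmetry of $\mathbf H$ and Lemma A.1(i) give
$$n_k(E_{s+L}-E_s)\ge2\langle\mathbf v^s,\mathbf H\mathbf z^s\rangle-C\psi(\beta)\|\mathbf v^s\|^2-Cn_k\gamma\tau_kL .$$
Sum over $s\in[T_1,T_2)$, using (13), $\sum_s\|\mathbf v^s\|^2\le Ln_k$ and $\gamma\tau_kT_2\le\beta$. The left side telescopes, and we obtain
$$\frac1L\sum_{s=T_2}^{T_2+L-1}E_s\ge\frac1L\sum_{s=T_1}^{T_1+L-1}E_s-C\psi(\beta)\ge\frac{c_2\theta}2,$$
by Lemma C.2 and the choice of $\beta$.

Pick $s\in[T_2,T_2+L)$ with $E_s\ge c_2\theta/2$. Since $\mathbf a^s=\mathbf 1-\mathbf 1_{I_s}$ and $|\mathbf 1^\top\mathbf H\mathbf 1|\le\beta n_k$, (10) gives
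$$E_s\le C\beta+C\sqrt{|I_s|/n_k}.$$
Hence $|I_{T_2}|\ge|I_s|\ge\alpha n_k$ with $\alpha=c\theta^2$. A union bound over the neurons finishes the proof. ∎

### C.4 Separation of the Neurons

From now on $\theta,\beta,\alpha$ are fixed, and generic constants may depend on them.

**Proof of Lemma 4.3.** Write $I_t(r)$ for the inactive set of neuron $(k,r)$. Fix an integer $q$ with $2^{1-q}<\alpha/2$. By Lemma A.3, Hoeffding's inequality and a union bound, with high probability any $q$ of the sets $I_0(r)$ have at most $2^{1-q}n_k$ common elements.

For $r'\ne r$, draw an edge $r\to r'$ if $|I_{T_2}(r)\setminus I_0(r')|\le\alpha n_k/(2q)$. If $r$ had $q$ out-neighbours, Lemma 4.2 would give their initial inactive sets at least $\alpha n_k/2$ common elements. So all out-degrees are less than $q$. By Turán's theorem there is a set $\mathcal R$ of size at least $m/(2q)$ that contains no edge.

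For distinct $r,r'\in\mathcal R$, at least $\alpha n_k/(2q)$ samples are active for $r'$ from time $0$ and inactive for $r$ through time $T_2$. Under (2) we have $D_k\le2\tau_k$, so $T_0\ge T_2$. For such samples and $t\ge T_0$, Lemma 4.1(ii) and (10) give
$$\rho^t_{k,r',i}-\rho^t_{k,r,i}\ge\gamma\sum_{s<T_2}\ell_i^s\ge\frac c{\tau_k}.$$
By Lemma A.1(iii), Lemma A.2(iv) and (3),
$$\|\mathbf A_k^\top(\mathbf w^t_{k,r}-\mathbf w^t_{k,r'})\|\ge\frac{c\nu_{kk}}{\tau_k}-4\sigma_0\sqrt{\tau_k}\ge\frac{c\nu_{kk}}{D_k}=\frac{c\Lambda_k\nu_{kk}}{\lambda_k}.\qquad∎$$

## D Test Loss Analysis

### D.1 Key Lemmas for Test Loss Analysis

Fix $k$, $t\ge T_0$ and the trained weights. Probabilities now refer to the test noise $\mathbf A_k\boldsymbol\zeta$. For $j\in[K]$, define
$$\mathbf b_{j,r}=\mathbf A_k^\top\mathbf w^t_{j,r},\quad U_j=\frac1m\sum_r\sigma(\langle\mathbf b_{j,r},\boldsymbol\zeta\rangle),\quad N_j=\Lambda_j\nu_{kj},\quad\mu=\Lambda_kn_k\|\mathbf u_k\|^2 .$$
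Then $\mathrm{SNR}_{k,j}=\mu^2/N_j^2$ and $\Gamma_{k,j}=N_k^2/N_j^2$. Since $\Lambda_j\ge1/D$, (3) gives
$$\sigma_0\max_l(\sqrt{\tau_l}+\|\mathbf u_l\|)\le N_j/C_*. \tag{14}$$
Lemma 4.1(i) gives $\gamma\sum_{s<t}\ell_i^s\asymp\Lambda_{y_i}$. Sum the feature term in (7), and use Lemma A.2(ii) and (14). For $j\ne k$, the test outputs satisfy
$$c\mu+U_k\le F_k\le C_2\mu+N_j+U_k,\qquad U_j\le F_j\le N_j+U_j, \tag{15}$$
where $C_2$ is a constant.

**Lemma D.1.** *For all $j$ and $r$, we have $\|\mathbf b_{j,r}\|\le CN_j$ and $\|\mathbf b_{j,r}\|_\infty\le C\chi^{1/4}N_j$. For each $j\ne k$ there is a vector $\mathbf v_*$ with $\|\mathbf v_*\|\le2$ such that, for all $r$,*
$$\langle\mathbf b_{k,r},\mathbf v_*\rangle\le-cN_k,\qquad\langle\mathbf b_{j,r},\mathbf v_*\rangle\ge cN_j .$$

*Proof.* We have $\mathbf b_{j,r}=\mathbf A_k^\top\mathbf w^0_{j,r}+\mathbf X_k\mathbf v$, where $v_i=f_{ky_i}\rho^t_{j,r,i}$. The part of $\mathbf v$ on $\mathcal S_j$ has norm at most $CN_j$. By Lemma B.1, the rest has norm at most
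$$C\nu\Big(\frac{\sigma_0\max_l\sqrt{\tau_l}}{\tau}+\gamma+\frac{\omega\Lambda_j\nu}{\tau}\Big)\le CN_j .$$
Here we used (3), (14) and $N_j\ge\Lambda_j\nu/\omega$. Both norm bounds now follow from Lemma A.1(iii)–(iv), Lemma A.2(iv) and (14).

Let $\mathbf p\in\mathbb R^n$ equal $-n_k^{-1/2}$ on $\mathcal S_k$, $n_j^{-1/2}$ on $\mathcal S_j$, and zero elsewhere. Set $\mathbf v_*=\mathbf X_k(\mathbf X_k^\top\mathbf X_k)^{-1}\mathbf p$. Then $\|\mathbf v_*\|\le2$ and $\langle\mathbf X_k\mathbf v,\mathbf v_*\rangle=\sum_iv_ip_i$.

For a class-$k$ neuron, every term $v_ip_i$ is nonpositive. Its initially active samples in $\mathcal S_k$, of which there are at least $0.4n_k$, together contribute at most $-cN_k$. For a class-$j$ neuron, every term is nonnegative and the sum is at least $cN_j$. The initial weights are absorbed by (14). ∎

Since $0\le U_j\le m^{-1}\sum_r|\langle\mathbf b_{j,r},\boldsymbol\zeta\rangle|$, the sub-Gaussian norm of $U_j$ is at most $CN_j$. Thus, for any noise law in our model,
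$$\mathbb P[N_j+U_j\ge y]\le Ce^{-cy^2/N_j^2}\qquad(y\ge0). \tag{16}$$

**Lemma D.2.** *Assume (2) and Gaussian noise. There is a constant $c_3>0$ such that, for every integer $2\le q\le|\mathcal R|$,*
$$\mathbb P\big[U_k\le c_3N_k/(\lambda_kq)\big]\le2q^{-c/\lambda_k^2}.$$

*Proof.* Apply the two facts on Gaussian maxima, with the bounds of Lemmas 4.3 and D.1. For a suitable $y_0=cN_k/\lambda_k$, every subset $J\subseteq\mathcal R$ of size $q$ satisfies
$$\mathbb P\big[\max_{r\in J}\langle\mathbf b_{k,r},\boldsymbol\zeta\rangle\le y_0\big]\le q^{-c/\lambda_k^2}.$$
If $U_k\le y_0|\mathcal R|/(2qm)$, then at most $|\mathcal R|/(2q)$ neurons have preactivation above $y_0$. A uniformly random $J$ avoids all of them with probability at least $1/2$. Average the displayed bound over $J$, and use $|\mathcal R|\ge cm$. ∎

### D.2 Proof of Statement 2

Let $P_j=\mathbb P[F_j\ge F_k]$. By (15) and (16),
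$$P_j\le Ce^{-c\,\mathrm{SNR}_{k,j}}. \tag{17}$$
If (2) fails, then $\mathrm{SNR}_{k,j}\ge\Gamma_{k,j}\ge\log M_{k,j}$, and (17) already gives the required bound.

If (2) holds, then (15), (16) and Lemma D.2 give
$$P_j\le2q^{-c/\lambda_k^2}+C\exp\Big(-\frac{c\,\Gamma_{k,j}}{\lambda_k^2q^2}\Big). \tag{18}$$
Choose $q=\lfloor\min\{\Gamma_{k,j}^{1/4},|\mathcal R|\}\rfloor$. Since $\sqrt x\ge\log(1+x)$, this yields $P_j\le CM_{k,j}^{-c/\lambda_k^2}$. If $q<2$, then $M_{k,j}\le C$ and the same bound is trivial.

Take the geometric mean of this bound and (17), and sum over $j\ne k$. ∎

### D.3 Proof of Statement 3

Fix $j\ne k$ and let
$$\mathcal A=\{U_k\le N_j,\ U_j\ge C_2\mu+5N_j\}.$$
By (15), $F_j>F_k$ on $\mathcal A$.

Let $\mathbb P_x$ be the law $\mathcal N(x\mathbf v_*,\mathbf I)$, with $x>0$. Under it, each $\langle\mathbf b_{k,r},\boldsymbol\zeta\rangle$ has mean at most $-cxN_k$ and standard deviation at most $CN_k$. It is positive with probability at most $e^{-cx^2}$, and its positive part has mean at most $CN_ke^{-cx^2}$. A union bound and Markov's inequality give
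$$\mathbb P_x[U_k>N_j]\le\min\{m,C\Gamma_{k,j}^{1/2}\}\,e^{-cx^2}.$$
Moreover $U_j\ge\langle m^{-1}\sum_r\mathbf b_{j,r},\boldsymbol\zeta\rangle$, which is at least $(cx-C)N_j$ with $\mathbb P_x$-probability at least $3/4$.

Thus $\mathbb P_x[\mathcal A]\ge1/2$ for
$$x^2=C(1+\mathrm{SNR}_{k,j}+\log M_{k,j}).$$
The likelihood ratio $d\mathbb P_x/d\mathbb P$ has second moment $e^{x^2\|\mathbf v_*\|^2}\le e^{4x^2}$. Cauchy–Schwarz gives $\mathbb P[\mathcal A]\ge e^{-4x^2}/4$, which is Statement 3.

The same argument with $x^2=C\log m$ gives $\mathbb P[U_k=0]\ge m^{-C}$, as claimed in Section 3. ∎

### D.4 Proof of Corollary 3.4

The hypothesis on the training loss makes $\lambda_k$ bounded, so the Gaussian case follows from Statements 2 and 3.

For general noise, note that Lemmas 4.3 and D.1 did not require Gaussian training data. Lemma D.2 and Section D.3 therefore apply to the trained network whenever the test vector is a standard Gaussian $\boldsymbol\zeta'$. It remains to compare the two test laws.

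Let $V=(U_k/N_k,U_j/N_j)$. Let $Q\subseteq\mathbb R^2$ be a product of two lines or half-lines, and let $Q^x$ be its $x$-neighbourhood in the maximum norm. We claim that, for $x\in(0,1]$,
$$\mathbb P[V(\boldsymbol\zeta)\in Q]\le\mathbb P[V(\boldsymbol\zeta')\in Q^x]+C\chi^{1/4}x^{-3}, \tag{19}$$
and that the same holds with $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ exchanged.

To see this, write $V$ in terms of the normalized vectors $\mathbf b_{l,r}/N_l$. Replace $\sigma$ by a smooth function within $x/3$ of it, whose $p$-th derivative is at most $Cx^{1-p}$ for $1\le p\le3$. Compose the result with a smooth $[0,1]$-valued cutoff that equals one on $Q^{x/3}$, vanishes outside $Q^{2x/3}$, and has $p$-th derivatives at most $Cx^{-p}$.

By the chain rule and Hölder's inequality, the suprema of the pure third derivatives of this composition, summed over the $d$ coordinates, are at most
$$Cx^{-3}\sum_{l\in\{k,j\}}\frac1m\sum_r\|\mathbf b_{l,r}/N_l\|_3^3\le C\chi^{1/4}x^{-3}.$$
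Now replace the coordinates of $\boldsymbol\zeta$ by those of $\boldsymbol\zeta'$ one at a time (Lindeberg's method). The first two moments agree and the third absolute moments are bounded, so Taylor's theorem gives (19).

*Sufficiency.* Fix $j$ and pass to subsequences. If $\mathrm{SNR}_{k,j}\to\infty$, use (17), which holds for all our noise laws. Otherwise we may assume that $\mathrm{SNR}_{k,j}$ is bounded and $\Gamma_{k,j}\to\infty$, so (2) eventually holds.

Fix $q\ge2$ and put $x=c_3/(2\lambda_kq)$. Lemma D.2 and (19) give
$$\mathbb P[U_k\le xN_k]\le2q^{-c/\lambda_k^2}+o(1).$$
By (16), $\mathbb P[N_j+U_j\ge xN_k]\to0$. Letting $q\to\infty$ shows that $P_j\to0$.

*Necessity.* Suppose that $\mathrm{SNR}_{k,j}+\Gamma_{k,j}$ is bounded along a subsequence for some $j$. Then $\mathcal A$ has Gaussian probability bounded away from zero. Apply (19) with the roles exchanged and $x=\min\{1,\Gamma_{k,j}^{-1/2}\}$. With probability bounded away from zero, the true test noise satisfies $U_k\le2N_j$ and $U_j\ge C_2\mu+4N_j$. By (15), such a test point is misclassified. ∎
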